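# How Many Outliers Erase the Benefit of Non-negativity in PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-spike covariance model with $p/n\to\alpha$, knowing that the principal component $u$ is non-negative allows recovery below the spectral threshold $\lambda=\sqrt\alpha$. We ask how many outliers this gain can withstand, and identify the critical scale as $s=\|u\|_1^2$. For $\lambda>\sqrt{\alpha/e}$ and every non-negative unit spike with $1\ll s\ll p$, a polynomial-time algorithm attains expressed variance $1-\delta$ despite $cs$ arbitrary outliers. Conversely, let $\lambda<\sqrt\alpha$, let the samples be Gaussian, and suppose also that $\|u\|_\infty\le p^{-1/4-\epsilon}$. Then $Cs$ Gaussian outliers hide the randomly permuted spike from all polynomial tests of degree $cp^{4\epsilon}$. Under the low-degree hypothesis for this testing problem, efficient recovery is then impossible. A vanishing fraction of outliers, too small to move the threshold of ordinary PCA, therefore removes the whole gain.

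## 1. Introduction

PCA is sensitive to outliers, and it ignores what we know about the principal components. Yang & Xu (2015) treat both problems at once. They wrap a constrained solver, such as non-negative PCA, in a reweighting scheme that tolerates a constant fraction of outliers. Their asymptotic guarantee requires the signal strength to diverge, and in that regime unconstrained PCA already succeeds on clean data. It leaves open whether the constraint is still worth anything once outliers are present.

Without outliers, its worth is known. With $n$ samples in dimension $p\approx\alpha n$, the leading eigenvector is informative only if the spike strength $\lambda$ exceeds $\sqrt\alpha$ (Baik et al., 2005; Benaych-Georges & Nadakuditi, 2012). Montanari & Richard (2014) showed that non-negative PCA lowers the worst-case threshold to $\sqrt{\alpha/2}$, with sparse spikes as the worst case. In the related hidden clique and submatrix problems, message passing with an exponential nonlinearity replaces $1/2$ by $1/e$ (Deshpande & Montanari, 2015; Hajek et al., 2018). Sohn & Wein (2025) proved that constant optimal for low-degree estimators of a planted submatrix.

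Later work on robust PCA has improved the dependence on the outlier fraction (Jambulapati et al., 2020; Diakonikolas et al., 2023; 2024), but does not address this window. The closest result is by Ivkov & Schramm (2026). For a spiked Wigner matrix with a corrupted $\varepsilon n\times\varepsilon n$ principal minor, they approximate $T$ steps of message passing, including the non-negative PCA iteration, to relative squared error $C^T\varepsilon\log(1/\varepsilon)$. Their constants depend on the prior and deteriorate as the spike becomes sparse, so the bound does not determine how much corruption the gain can survive.

We determine this amount, up to constant factors, for outlying samples. Let $m$ be the number of outliers and $s=\|u\|_1^2$. If $u$ is flat on its support, $s$ is the size of the support. For Gaussian samples, $s=o(p)$ and $\|u\|_\infty\le p^{-1/4-\epsilon}$, the picture is as follows.

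| | $m\le cs$ | $Cs\le m=o(n)$ |
|---|---|---|
| $\sqrt{\alpha/e}<\lambda<\sqrt\alpha$ | efficient recovery | low-degree hard |
| $\lambda>\sqrt\alpha$ | efficient recovery | efficient recovery |

The top row is our contribution. The two bounds match for every such profile of entries, with no logarithmic loss. The algorithm allows adaptive outliers, while the lower bound uses only i.i.d. Gaussian ones. As usual for average-case problems, the lower bound is evidence of hardness and not a proof against all algorithms.

Several of our tools come from earlier work. Combining spectral cleaning with clipping follows Ivkov & Schramm (2025). Our analysis uses Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011) in the orthogonalized form of Montanari & Wu (2024). Outliers that cancel a conditional mean appear in lower bounds for robust regression (Diakonikolas et al., 2019). The phenomenon itself resembles the shift of a community detection threshold found by Moitra et al. (2016).

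**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $G\sim\mathcal N(0,1)$. Scalar functions act on vectors coordinatewise. For a matrix $Z$, we write $Z_B$ for its restriction to a set $B$ of rows and $Z_J$ for its restriction to a set $J$ of columns. We let $\mathcal F(1)=\{X\succeq0:\operatorname{tr}X=1\}$. Constants $c,C>0$ may change between lines and never depend on $n$ or $u$. "With high probability" means with probability $1-o(1)$.

## 2. Algorithms

### 2.1. Problem Setup

The authentic samples are the rows of
$$Z=\sqrt\lambda\,xu^\top+N\in\mathbb R^{n\times p},\qquad p/n\to\alpha\in(0,\infty).$$
Here $\lambda>0$ is fixed and $u\ge0$ is a unit vector. The $x_i$ are i.i.d. from a fixed sub-Gaussian law $\nu$ with mean 0 and variance 1. The matrix $N$ is independent of $x$ and has i.i.d. standard Gaussian entries. This is the model of Yang & Xu (2015) with one component.

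We observe a matrix $Y$, with rows $y_i$, that differs from $Z$ in at most $m$ rows. These rows may be chosen after seeing $Z$, so inserting arbitrary outliers is a special case. The expressed variance of a unit vector $\hat u$ is $\mathrm{E.V.}=\langle\hat u,u\rangle^2$. Throughout,
$$s=\|u\|_1^2,\qquad q=s/p,\qquad v_0=\mathbf 1/\sqrt p,$$
so that $\langle u,v_0\rangle=\sqrt q$.

### 2.2. The Role of Non-negativity

We begin with the intuition. Take a unit vector whose overlap with $u$ is a small number $\omega>0$. Multiplying by $Z$, normalizing, and multiplying by $Z^\top$ gives roughly $\lambda\sqrt n\,\omega u$ plus standard Gaussian noise. Now apply a function $f$ with $\mathbb Ef(G)^2=1$ and $\mathbb Ef(\mu+G)\ge k\mu$ for $\mu\ge0$. The overlap is multiplied by at least $k\lambda/\sqrt\alpha$. The identity function has $k=1$. Because only $\mu\ge0$ matters, one can do better.

**Lemma 1.** *For every $k<\sqrt e$ there is a strictly increasing Lipschitz function $f$ with $\mathbb Ef(G)^2=1$ and $\mathbb Ef(\mu+G)\ge k\mu$ for all $\mu\ge0$.*

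The iteration needs a starting point, and non-negativity supplies $v_0$. The resulting signal has norm of order $\sqrt s$. If the data matrix has norm $O(\sqrt n)$ and each sample has bounded weight, $m$ outliers displace it by $O(\sqrt m)$. This suggests the scale $m\asymp s$.

The difficulty is that errors may grow faster than the signal, so we cannot afford the $\log(1/q)$ iterations needed to reach constant overlap. Instead we stop after a constant number of iterations and use the result only to select coordinates.

### 2.3. Outlier-Robust Non-negative PCA

Let $\psi$ be a multiple of $z\mapsto\max\{-M,\min\{z,M\}\}$ with $\mathbb E\psi(G)^2=1$. Then $\kappa:=\mathbb E\psi'(G)\to1$ as $M\to\infty$. For $\lambda>\sqrt{\alpha/e}$ we can fix $k$, $f$, $\psi$ and $R>1$ such that, for large $n$,
$$k\kappa\lambda\sqrt{n/p}\ \ge\ R.\tag{1}$$

Let $H_0,H_1,\dots$ be i.i.d. standard Gaussians. Set $F_0=\phi_0=1$ and $\theta_{0,0}=1$. Recursively, let
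$$F_{t+1}=f\Big(\sum_{l\le t}\theta_{t,l}H_l\Big)=\sum_{l\le t+1}\theta_{t+1,l}\,\phi_l ,\tag{2}$$
where the second equality defines $\phi_{t+1}$ and the coefficients by Gram–Schmidt in $L^2$.

By induction, $\sum_l\theta_{t,l}^2=1$ and $\theta_{t,t}>0$. Indeed, $F_{t+1}$ has norm one and depends on $H_t$, whereas $\phi_0,\dots,\phi_t$ do not depend on $H_t$. Thus the $\phi_t$ are orthonormal, and $\phi_t$ is a Lipschitz function of $H_0,\dots,H_{t-1}$.

We also use the robust variance estimator of Xu et al. (2013). Let $\overline V(X)$ be $1/n$ times the sum of the $n-m$ smallest values of $y_i^\top Xy_i$. It is a minimum of linear functions of $X$, hence concave.

**Algorithm 1.** *Input: $Y$, $m$, $T$, $\gamma$.*

1. Minimize $\|\sum_i\pi_iy_iy_i^\top\|$ over $\pi\in[0,1]^n$ with $\sum_i(1-\pi_i)\le m$. Form $\tilde Y$ by zeroing the rows of $Y$ with $\pi_i<1/2$.
2. For $t=0,\dots,T$, compute
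$$v_t=\frac{\phi_t(b_0,\dots,b_{t-1})}{\sqrt p},\qquad a_t=\Big(I-\sum_{l<t}w_lw_l^\top\Big)\tilde Yv_t,$$
$$w_t=\frac{\psi(a_t)}{\sqrt n},\qquad b_t=\Big(I-\sum_{l\le t}v_lv_l^\top\Big)\tilde Y^\top w_t .$$
3. Let $b=\sum_{l\le T}\theta_{T,l}b_l$. Let $J$ index the $\lfloor\gamma p\rfloor$ largest values of $|b_j|$.
4. Maximize $\overline V(X)$ over $X\in\mathcal F(1)$ supported on $J\times J$. Return the entrywise absolute value of a leading unit eigenvector of the maximizer.

## 3. Theoretical Guarantees

### 3.1. Recovery with Few Outliers

**Theorem 1.** *Fix $\alpha$, $\nu$, $\lambda>\sqrt{\alpha/e}$ and $\delta\in(0,1)$. There are $T,\gamma,c,C$ such that the following holds for all large $n$. Let $u\ge0$ be any unit vector with $s\le cp$, and let $m\le cs$. With probability at least $1-C/s$, Algorithm 1 attains $\mathrm{E.V.}\ge1-\delta$ for every $Y$ that differs from $Z$ in at most $m$ rows.*

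**Remark.** The algorithm uses no prior on the entries of $u$, and $s$ may be sublinear in $p$. The excluded case $s>cp$ needs no data for weak recovery, since $v_0$ already has $\mathrm{E.V.}>c$.

Above the spectral threshold, far more outliers are harmless. We record this routine fact for comparison.

**Proposition 1.** *Let $\nu$ be Gaussian, $\lambda>\sqrt\alpha$ and $\delta\in(0,1)$. There is $c>0$ such that, if $s\le cp$ and $m\le cn$, a polynomial-time algorithm attains $\mathrm{E.V.}\ge1-\delta$ with high probability.*

### 3.2. Hardness with More Outliers

In this subsection $\nu$ is Gaussian and $q<1$. Write
$$u=\sqrt q\,v_0+\sqrt{1-q}\,\bar u,\qquad \vartheta=\lambda\sqrt{\frac{q(1-q)}{1+\lambda q}},$$
where $\bar u\perp v_0$ is a unit vector. For an outlier fraction $\rho$, let $\mathcal O_u$ be the Gaussian law of
$$G\Big(\sqrt{1+\lambda q}\;v_0-\frac{1-\rho}{\rho}\,\vartheta\,\bar u\Big)+z_\perp,\tag{3}$$
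where $z_\perp\sim\mathcal N(0,I-v_0v_0^\top)$ is independent of $G$. These outliers cancel the correlation between the directions $v_0$ and $\bar u$. We compare two distributions.

- Under $\mathbb P$, the coordinates of $u$ are permuted uniformly at random. Then $n$ samples are drawn i.i.d. from $(1-\rho)\mathcal N(0,I+\lambda uu^\top)+\rho\,\mathcal O_u$.
- Under $\mathbb Q$, the $n$ samples are i.i.d. from $\mathcal N(0,I+\lambda q\,v_0v_0^\top)$. They carry no information about the permutation.

Let $\mathrm{Adv}_D=\sup\mathbb E_{\mathbb P}F/(\mathbb E_{\mathbb Q}F^2)^{1/2}$, over nonzero polynomials $F$ of degree at most $D$ in the data. If $\mathrm{Adv}_D$ is bounded, no such polynomial *strongly separates* $\mathbb P$ and $\mathbb Q$. That is, none has a difference of means much larger than both of its standard deviations.

**Theorem 2.** *Fix $\alpha,\lambda,K>0$ with $\lambda+\sqrt3\,\lambda^2/K<\sqrt\alpha$. There are $c,C$ such that, for all large $n$, every unit $u\ge0$ with $q\le c$, and every $\rho\in[Kq,1/2]$,*
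$$\mathrm{Adv}_D\le C\qquad\text{for all }D\le\frac{c}{p\|u\|_\infty^4}.$$

**Remark.** A suitable $K$ exists for every $\lambda<\sqrt\alpha$. For a flat spike the degree bound is $cs^2/p$, the same order as in outlier-free sparse PCA (Ding et al., 2024). Some delocalization is necessary: spikes supported on far fewer than $\sqrt{n/\log p}$ coordinates can be recovered below the spectral threshold even with a small constant fraction of outliers (Diakonikolas et al., 2024).

**Corollary 1.** *Let $\nu$ be Gaussian, $\sqrt{\alpha/e}<\lambda<\sqrt\alpha$, $\delta\in(0,1)$ and $\epsilon>0$. There are $c,C$ with the following property. Consider any sequence of non-negative unit spikes with $s=o(p)$ and $\|u\|_\infty\le p^{-1/4-\epsilon}$, whose coordinates are in unknown order.*

1. *If $m\le cs$, Algorithm 1 attains $\mathrm{E.V.}\ge1-\delta$ with high probability.*
2. *If $Cs\le m\le n$, any polynomial-time algorithm that attains $\mathrm{E.V.}\ge\delta$ with high probability yields a polynomial-time test between $\mathbb P$ and $\mathbb Q$ with vanishing error. Here $\rho=m/(2n)$ and the test uses $n+\lceil\sqrt n\rceil$ samples. For this pair, no polynomial of degree at most $cp^{4\epsilon}$ achieves strong separation.*

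The *low-degree hypothesis* for this pair says that no such test exists (Kunisky et al., 2022). The hypothesis is standard for spiked models, although it fails for some other problems (Jia & Vijayaraghavan, 2026).

With somewhat more outliers, we also obtain an exact reduction from an outlier-free problem.

**Proposition 2.** *Let $(\lambda+\frac12)\sqrt q\le\rho<1$. Take outlier-free samples from $\mathcal N(0,I+\lambda(1+\sqrt q)\bar u\bar u^\top)$ and add independent $\mathcal N(0,2\lambda\sqrt q\,v_0v_0^\top)$ noise to each. The results are i.i.d. from $(1-\rho)\mathcal N(0,I+\lambda uu^\top)+\rho\,\mathcal O$ for some law $\mathcal O$.*

**Remark.** This covers the setting of Yang & Xu (2015), in which $\rho$ is constant, whenever $q\to0$. There, robust recovery of $u$ is at least as hard as outlier-free recovery of the centered spike $\bar u$ at asymptotically the same strength.

### 3.3. Complexity

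Algorithm 1 solves two semidefinite programs and performs $2(T+1)$ products with the data matrix. The number $T$, the functions $\phi_t$ and the coefficients $\theta_{t,l}$ do not depend on $n$ or $u$. We work with real arithmetic and exact optimizers.

## 4. Conclusion

For delocalized spikes with $\|u\|_1^2=o(p)$, the gain from non-negativity survives $c\|u\|_1^2$ outliers. Under the low-degree hypothesis, it is lost at $C\|u\|_1^2$ outliers. We have not determined the threshold as a function of $m/s$ between these constants. We have also not proved that $\sqrt{\alpha/e}$ is optimal in this model when $m\ll s$.

## Appendix A. Proof of Lemma 1

For $M\ge4$, let $f_M(z)=e^{z-1}$ for $z\le M$, continued along its tangent for $z>M$. This function is positive, convex, strictly increasing and Lipschitz. It increases to $e^{z-1}$ as $M\to\infty$, so $\mathbb Ef_M(G)^2\le\mathbb Ee^{2G-2}=1$.

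For $\mu\ge4$, Jensen's inequality gives $\mathbb Ef_M(\mu+G)\ge f_M(\mu)\ge e^3(\mu-3)\ge\sqrt e\,\mu$. On $[0,4]$, Dini's theorem shows that $\mathbb Ef_M(\mu+G)/e^{\mu-1/2}\to1$ uniformly, and $e^{\mu-1/2}\ge\sqrt e\,\mu$. Hence $\mathbb Ef_M(\mu+G)\ge k\mu$ for all $\mu\ge0$ once $M$ is large. Normalizing $f_M$ only increases it. ∎

## Appendix B. Proof of Theorem 1

### B.1. Steps 3 and 4

**Lemma 2.** *Let $b=\mu u+r$ with $\mu>0$, and let $J$ index the $|J|$ largest values of $|b_j|$. Then*
$$\mu\|u_{J^c}\|^2\le\|b\|\sqrt{s/|J|}+\sum_ju_j|r_j|.$$

*Proof.* For $j\notin J$ we have $\mu u_j\le|b_j|+|r_j|\le\|b\|/\sqrt{|J|}+|r_j|$. Multiply by $u_j$ and sum. ∎

**Lemma 3.** *For each $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds with probability $1-Ce^{-cn}$. Whenever $m\le\gamma n$, $|J|\le\gamma p$ and $\|u_{J^c}\|^2\le\delta/4$, Step 4 attains $\mathrm{E.V.}\ge1-\delta$.*

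*Proof.* At least $n-m$ rows are unmodified, and any $n-m$ rows include at least $n-2m$ unmodified ones. Hence, for $X\in\mathcal F(1)$ and unit $v$,
$$\overline V(X)\le\tfrac1n\langle Z^\top Z,X\rangle,\qquad \overline V(vv^\top)\ge\tfrac1n\|Zv\|^2-\tfrac1n\max_{|B|\le2m}\|Z_Bv\|^2.\tag{4}$$

Fix $\eta>0$. There are $e^{O(\gamma\log(1/\gamma))n}$ pairs $(B,J)$ with $|B|\le2\gamma n$ and $|J|\le\gamma p$. For small $\gamma$, standard sub-Gaussian and Gaussian matrix tail bounds give the following for all such pairs, with probability $1-Ce^{-cn}$:
$$\big|\|x\|^2-n\big|,\ \ \|N_J^\top N_J-nI\|,\ \ \|N_J^\top x\|,\ \ \|x_B\|^2,\ \ \|N_{B,J}\|^2\ \le\ \eta n .$$
Consequently $\|\frac1nZ_J^\top Z_J-I-\lambda u_Ju_J^\top\|\le C\eta$ and $\|Z_{B,J}\|^2\le C\eta n$.

Compare the maximizer $\hat X$ with $vv^\top$ for $v=u_J/\|u_J\|$. By (4), $\lambda u^\top\hat Xu\ge\lambda\|u_J\|^2-C\eta$. So $u^\top\hat Xu\ge1-\delta/2$ for small $\eta$.

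The leading eigenvalue of $\hat X$ is then at least $1-\delta/2$, and the others sum to at most $\delta/2$. The leading eigenvector therefore has squared overlap at least $1-\delta$ with $u$. Taking absolute values cannot reduce it. ∎

### B.2. Step 2

Let $\Lambda=\kappa\lambda\sqrt n$. Define deterministic numbers $\sigma_t$ recursively by
$$\sigma_t=\frac1{\sqrt p}\sum_ju_j\,\mathbb E\,\phi_t\big(\Lambda\sigma_0u_j+H_0,\dots,\Lambda\sigma_{t-1}u_j+H_{t-1}\big).\tag{5}$$
Then $\sigma_0=\sqrt q$. Since $\phi_t$ is Lipschitz and $\|u\|=1$, we have $|\sigma_t|\le Cp^{-1/2}(\|u\|_1+\Lambda\max_{l<t}|\sigma_l|)$. By induction,
$$|\sigma_t|\le C\sqrt q,\qquad \Lambda|\sigma_t|\le C\sqrt s\qquad(t\le T).\tag{6}$$
In this subsection constants may depend on $T$, but not on the small parameter $\varepsilon$.

**Lemma 4.** *Fix $T$. Let $\varepsilon$ be small enough, $q\le\varepsilon^2$, $m\le\varepsilon^2s$, and $\Delta=\varepsilon\sqrt s$. On an extension of the probability space there are independent $h_0,\dots,h_T\sim\mathcal N(0,I_p)$ such that, with probability at least $1-C/\Delta^2$,*
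$$\|b_t-\Lambda\sigma_tu-h_t\|\le C\Delta\qquad\text{for all }t\le T\text{ and all admissible }Y.$$

*Proof.* Write $a\approx a'$ for $\|a-a'\|\le C\Delta$. We will repeatedly use $\sqrt{qs}\le\Delta$ and $q\le C\Delta/\sqrt n$.

*(i) An ideal process.* We construct vectors $g_t\in\mathbb R^n$ and $h_t\in\mathbb R^p$ in the order $g_0,h_0,g_1,h_1,\dots$, and set
$$\bar v_t=\frac{\phi_t(\bar b_0,\dots,\bar b_{t-1})}{\sqrt p},\quad \bar a_t=\sqrt\lambda\,\sigma_tx+g_t,\quad \bar w_t=\frac{\psi(\bar a_t)}{\sqrt n},\quad \bar b_t=\Lambda\sigma_tu+h_t .$$
Let $(\hat v_t)$ and $(\hat w_t)$ be the Gram–Schmidt orthonormalizations of $(\bar v_t)$ and $(\bar w_t)$, completed by a fixed rule in degenerate cases. Let $P_t$ and $Q_t$ project onto the spans of $\hat v_0,\dots,\hat v_t$ and of $\hat w_0,\dots,\hat w_t$, with $P_{-1}=Q_{-1}=0$. Using fresh standard Gaussian vectors $g_t',h_t'$, define
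$$g_t=Q_{t-1}^\perp N\hat v_t+Q_{t-1}g_t',\qquad h_t=P_t^\perp N^\top\hat w_t+P_th_t'.\tag{7}$$

These vectors are standard Gaussian, mutually independent, and independent of $x$. To see this, suppose inductively that, given $x$ and the earlier vectors, $Q_{t-1}^\perp NP_{t-1}^\perp$ is a standard Gaussian matrix between the corresponding subspaces.

- The vector $\hat v_t$ is already determined, so $Q_{t-1}^\perp N\hat v_t$ is one column of this matrix in a suitable basis. It is independent of the remaining block $Q_{t-1}^\perp NP_t^\perp$.
- Once $g_t$ is known, $\hat w_t$ is determined, and $P_t^\perp N^\top\hat w_t$ is one row of that block. It is independent of $Q_t^\perp NP_t^\perp$.

This continues the induction.

*(ii) Concentration.* With probability $1-C/\Delta^2$, we have $\|x\|,\|Z\|\le C\sqrt n$ and, for $t,l\le T$,
$$|\langle\bar v_t,\bar v_l\rangle-\mathbb 1_{t=l}|,\ \ |\langle\bar w_t,\bar w_l\rangle-\mathbb 1_{t=l}|,\ \ |\langle\bar v_t,u\rangle-\sigma_t|\ \le\ C\Delta/\sqrt n,\tag{8}$$
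$$|\sqrt\lambda\langle\bar w_t,x\rangle-\Lambda\sigma_t|,\ \ \|Q_{t-1}g_t\|,\ \ \|P_th_t\|\ \le\ C\Delta .\tag{9}$$
The bounds on $x$ and $Z$ are standard. The two projections have expected squared norm at most $T+1$, so Markov's inequality applies. The four inner products are sums of independent terms, and Chebyshev's inequality applies given the following estimates.

- The $j$th coordinates of the $\bar b_t$ form a standard Gaussian vector shifted by a deterministic $z_j$, with $\|z_j\|\le C\sqrt s\,u_j$. The gradient of $\phi_t\phi_l$ grows at most linearly. So $\langle\bar v_t,\bar v_l\rangle$ has bias at most $\frac Cp\sum_j(\|z_j\|+\|z_j\|^2)\le Cq$. By the Gaussian Poincaré inequality, its variance is at most $\frac C{p^2}\sum_j(1+\|z_j\|^2)\le C/p$.
- By (5), $\langle\bar v_t,u\rangle$ has mean $\sigma_t$. Its variance is at most $C/p$.
- The function $y\mapsto\mathbb E[\psi(H_t+\sqrt\lambda\sigma_ty)\,\psi(H_l+\sqrt\lambda\sigma_ly)]$ equals $\mathbb 1_{t=l}$ at $y=0$. Its second derivative is $O(q)$, because it is a Gaussian smoothing of a bounded function. Since $\mathbb Ex_i=0$, the bias of $\langle\bar w_t,\bar w_l\rangle$ is $O(q)$. Its variance is at most $C/n$.
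- We have $\mathbb E\psi(z+G)=\kappa z+O(z^2)$. So $\sqrt\lambda\langle\bar w_t,x\rangle$ has mean $\Lambda\sigma_t+O(q\sqrt n)$, and its variance is at most $C$.

From now on we work on this event, and the argument is deterministic.

*(iii) The ideal process nearly satisfies the recursion.* Put $\bar P_t=\sum_{l\le t}\bar v_l\bar v_l^\top$ and $\bar Q_t=\sum_{l\le t}\bar w_l\bar w_l^\top$. For small $\varepsilon$, (8) implies that
$$\|\hat v_t-\bar v_t\|,\ \ \|\hat w_t-\bar w_t\|,\ \ \|P_t-\bar P_t\|,\ \ \|Q_t-\bar Q_t\|\ \le\ C\Delta/\sqrt n .$$
Together with (6), (8) and (9), this gives $\|Q_tx\|\le C\sqrt s$ and $\|P_tu\|\le C\sqrt q$. Therefore $Q_{t-1}\bar a_t\approx0$ and $P_t\bar b_t\approx0$. By (7),
$$(I-\bar Q_{t-1})Z\bar v_t\approx Q_{t-1}^\perp Z\hat v_t=Q_{t-1}^\perp\big(\sqrt\lambda\langle u,\hat v_t\rangle x+g_t\big)\approx\bar a_t,\tag{10}$$
$$(I-\bar P_t)Z^\top\bar w_t\approx P_t^\perp Z^\top\hat w_t=P_t^\perp\big(\sqrt\lambda\langle x,\hat w_t\rangle u+h_t\big)\approx\bar b_t.\tag{11}$$

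*(iv) The outliers.* The indicator of the unmodified rows is feasible in Step 1, so $\|\tilde Y\|^2\le2\|Z\|^2$. At most $2m$ rows are zeroed. Thus $E=\tilde Y-Z$ has norm at most $C\sqrt n$ and is supported on a set $B$ of at most $3m$ rows. Since $\psi$ is bounded,
$$\|E^\top\bar w_l\|\le C\sqrt n\cdot\sqrt{3m/n}\le C\Delta.\tag{12}$$

We prove by induction that $b_t\approx\bar b_t$ and $\|w_t-\bar w_t\|\le C\Delta/\sqrt n$. Assume this for all earlier indices. Since the $\phi_l$ are Lipschitz, $\|v_l-\bar v_l\|\le C\Delta/\sqrt n$ for $l\le t$. By (10) and (12),
$$a_t\approx(I-\bar Q_{t-1})(Z+E)\bar v_t\approx\bar a_t+E\bar v_t .$$
The last term vanishes outside $B$. Using the Lipschitz property of $\psi$ outside $B$ and its boundedness on $B$, we get
$$\|w_t-\bar w_t\|\le C(\Delta+\sqrt m)/\sqrt n\le C\Delta/\sqrt n .$$
Finally, (11) and (12) give $b_t\approx(I-\bar P_t)(Z+E)^\top\bar w_t\approx\bar b_t$. ∎

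### B.3. Completing the Proof

Let $\omega_t=\sum_{l\le t}\theta_{t,l}\sigma_l$, so that $\omega_0=\sqrt q$. By (2), (5), Lemma 1 and (1), induction gives
$$\omega_{t+1}=\frac1{\sqrt p}\sum_ju_j\,\mathbb Ef(\Lambda\omega_tu_j+G)\ \ge\ \frac{k\Lambda\omega_t}{\sqrt p}\ \ge\ R\,\omega_t .$$
This step uses $u\ge0$. Since $k<2$, the number $\mu=\Lambda\omega_T$ satisfies $R^T\sqrt s/2\le\mu\le C\sqrt s$.

Choose $\gamma$ from Lemma 3. Then choose $T$ so that $2R^{-T}(5\gamma^{-1/2}+3)\le\delta/4$. Choose $\varepsilon$ last, small enough for Lemma 4 and for the estimates below, and put $c=\varepsilon^2$.

Lemma 4 gives $b=\mu u+h+r'$, where $h=\sum_l\theta_{T,l}h_l\sim\mathcal N(0,I_p)$ and $\|r'\|\le C\varepsilon\sqrt s\le\sqrt s$. With probability $1-C/s$, we also have $\|h\|\le2\sqrt p$ and $\sum_ju_j|h_j|\le2\sqrt s$. The latter holds because the sum has mean at most $\sqrt s$ and variance at most 1.

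For small $\varepsilon$ it follows that $\|b\|\le3\sqrt p$. Lemma 2 then yields
$$\|u_{J^c}\|^2\le(5\gamma^{-1/2}+3)\sqrt s/\mu\le\delta/4 .$$
Since $m\le\varepsilon^4p\le\gamma n$, Lemma 3 finishes the proof. ∎

## Appendix C. Proof of Proposition 1

Let $\ell_1\ge\ell_2$ be the two largest eigenvalues of $Z^\top Z/n$. Let $v$ be its leading unit eigenvector, with $\langle v,u\rangle\ge0$. For $\lambda>\sqrt\alpha$, the quantities $\ell_1$, $\ell_1-\ell_2$ and $\langle v,u\rangle$ converge in probability to positive constants (Benaych-Georges & Nadakuditi, 2012). Below, $\eta$ denotes quantities that tend to 0 with $c$.

The algorithm maximizes $\overline V$ over all of $\mathcal F(1)$ and takes a leading unit eigenvector $b$ of the maximizer $\hat X$. It then selects $J$ from $b$ as in Step 3 and runs Step 4.

By rotational invariance, $Zv/\|Zv\|$ is uniform on the sphere. With high probability, its $2m$ largest squared entries sum to at most $\eta$. By (4), $\langle Z^\top Z/n,\hat X\rangle\ge(1-\eta)\ell_1$. The eigenvalue gap then gives $v^\top\hat Xv\ge1-\eta$. Hence $\|b-v\|\le\eta$ after a choice of sign.

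The vector $r=v-\langle v,u\rangle u$ has norm at most 1, and its law is invariant under rotations that fix $u$. So $\sum_ju_j|r_j|$ has conditional mean at most $\sqrt{s/(p-1)}$ given $\|r\|$. By concentration on the sphere, it is at most $\eta$ with high probability.

Take $\gamma$ from Lemma 3. Lemma 2 gives $\langle v,u\rangle\|u_{J^c}\|^2\le\sqrt{2q/\gamma}+\eta$. For small $c$, Lemma 3 applies. ∎

## Appendix D. Proofs for Section 3.2

**Proof of Theorem 2.**

*(i) A common representation.* Authentic samples and outliers both have the form
$$\sqrt{1+\lambda q}\;g\,v_0+\xi\,\bar u+z_\perp ,$$
where $g$ is standard Gaussian and $z_\perp\sim\mathcal N(0,I-v_0v_0^\top)$ is independent of $(g,\xi)$.

For an authentic sample, $\xi=\sqrt{\lambda(1-q)}\,x_i$. Equivalently, $\xi=\vartheta g+\varsigma g'$, where $g'$ is an independent standard Gaussian and $\varsigma^2\le\lambda$. For an outlier, (3) gives $\xi=-\frac{1-\rho}\rho\vartheta g$. Since $\vartheta^2\le\lambda^2q$ and $q/\rho\le1/K$, the mixture satisfies
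$$\mathbb E[\xi\mid g]=0,\qquad \mathbb E[\xi^2\mid g]=(1-\rho)\varsigma^2+\frac{1-\rho}{\rho}\vartheta^2g^2\le\lambda+\frac{\lambda^2g^2}K.\tag{13}$$
For $d\ge3$, the identity $\rho(\sqrt q/\rho)^d=(q/\rho)^{d-1}q^{1-d/2}$ gives
$$\mathbb E[|\xi|^d\mid g]\le C^dq^{1-d/2}\big(|g|^d+d^{d/2}\big).\tag{14}$$
Under $\mathbb Q$ the same representation holds with $\xi=0$.

Now let $g,\xi\in\mathbb R^n$ collect these variables over the samples. The observed vector $g$ has the same law under $\mathbb P$ and $\mathbb Q$. Given $g$, the remaining data are standard Gaussian noise, plus the signal $\xi\bar u^\top$ under $\mathbb P$.

For a signal $X$ in additive standard Gaussian noise, the squared degree-$D$ advantage equals $\sum_{d\le D}\mathbb E\langle X,X'\rangle^d/d!$, where $X'$ is an independent copy of $X$ (Kunisky et al., 2022, Theorem 2.6). Apply this conditionally on $g$, and then apply Cauchy–Schwarz in $g$. We obtain
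$$\mathrm{Adv}_D^2\le\sum_{d=0}^D\frac1{d!}\,\mathbb E\langle\xi,\xi'\rangle^d\;\mathbb E\langle\bar u,\bar u'\rangle^d.\tag{15}$$
Here $\xi,\xi'$ are conditionally i.i.d. given $g$, and $\bar u,\bar u'$ come from independent permutations.

Put $\lambda_*=\lambda+\sqrt3\lambda^2/K$, and fix $\zeta>0$ with $(1+\zeta)^2\lambda_*<\sqrt\alpha$.

*(ii) The sample overlap.* The variables $W_i=\xi_i\xi_i'$ are i.i.d. By (13) and (14),
$$\mathbb EW_i=0,\qquad\mathbb EW_i^2\le\lambda_*^2,\qquad\mathbb E|W_i|^d\le C^dq^{2-d}d!\quad(d\ge3).$$
Expanding the exponential gives $\mathbb Ee^{tW_i}\le1+\frac{t^2}2(\lambda_*^2+C|t|/q)$ when $|t|/q$ is small. Hence, for some $c_1>0$,
$$\mathbb Ee^{t\langle\xi,\xi'\rangle}\le e^{\tau_1^2t^2/2}\quad\text{for }|t|\le c_1q,\qquad\tau_1=(1+\zeta)\lambda_*\sqrt n .$$

*(iii) The spike overlap.* We have $\langle\bar u,\bar u'\rangle=(\langle u,u'\rangle-q)/(1-q)$. The overlap $\langle u,u'\rangle$ is distributed as $\sum_ju_jU_j$, where $(U_j)$ is a uniformly random rearrangement of the entries of $u$.

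Such a vector is negatively associated (Joag-Dev & Proschan, 1983). In particular, the expected product of non-negative functions of its separate coordinates, all monotone in the same direction, is at most the product of their expectations. Since $u\ge0$, this applies for either sign of $t$:
$$\mathbb Ee^{t\langle u,u'\rangle}\le\prod_j\frac1p\sum_le^{tu_ju_l}\le\exp\Big(\frac1p\sum_{j,l}(e^{tu_ju_l}-1)\Big)\le\exp\Big(tq+\frac{t^2}{2p}e^{|t|\|u\|_\infty^2}\Big).$$
For small $q$, after decreasing $c_1$,
$$\mathbb Ee^{t\langle\bar u,\bar u'\rangle}\le e^{\tau_2^2t^2/2}\quad\text{for }|t|\le c_1\|u\|_\infty^{-2},\qquad\tau_2=(1+\zeta)/\sqrt p .$$

*(iv) Summation.* For $t>0$ we have $|y|^d\le(d/(et))^d(e^{ty}+e^{-ty})$. Taking $t=\sqrt d/\tau_i$ bounds the $d$th absolute moments of the two overlaps by $2(d/e)^{d/2}\tau_i^d$, for $i=1,2$.

These choices of $t$ are allowed when $d\le c\min\{s^2/p,\ 1/(p\|u\|_\infty^4)\}$. The second term is the smaller one, because $1\le\|u\|_1\|u\|_\infty$. Since $d!\ge(d/e)^d$, (15) gives
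$$\mathrm{Adv}_D^2\le1+4\sum_{d\ge1}(\tau_1\tau_2)^d .$$
This is bounded, because $\tau_1\tau_2\to(1+\zeta)^2\lambda_*/\sqrt\alpha<1$. ∎

**Proof of Corollary 1.** We have $s\ge\|u\|_\infty^{-2}\to\infty$, so part 1 follows from Theorem 1.

For part 2, choose $K$ as in Theorem 2. For large $C$, the fraction $\rho=m/(2n)$ lies in $[Kq,1/2]$. Theorem 2 applies equally to $n+\lceil\sqrt n\rceil$ samples and gives the statement about polynomials.

To build the test, run the estimator on the first $n$ samples. Let $v$ be the normalized projection of its output onto $v_0^\perp$, or any unit vector there if the projection vanishes. Under $\mathbb P$ these samples contain at most $m$ outliers with high probability, so $|\langle v,\bar u\rangle|\ge\sqrt\delta-\sqrt q\ge\sqrt\delta/2$ with high probability.

For a fresh sample $y$, the variable $\langle v,y\rangle$ is standard Gaussian under $\mathbb Q$. Under $\mathbb P$ it is a mixture of two centered Gaussians with variances at least 1. The authentic component has weight at least $1/2$ and variance at least $1+\lambda(1-q)\delta/4$. So $\Pr(|\langle v,y\rangle|>1)$ exceeds its null value by a constant. Counting this event among the remaining samples gives a test with vanishing error. ∎

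**Proof of Proposition 2.** Let $\Sigma=I+\lambda uu^\top$. The transformed samples are Gaussian with covariance
$$\Sigma'=I+2\lambda\sqrt q\,v_0v_0^\top+\lambda(1+\sqrt q)\,\bar u\bar u^\top .$$
The inequality $(a+b)^2\le(1+q^{-1/2})a^2+(1+\sqrt q)b^2$ shows that $\Sigma\preceq\Sigma'$. The density of $\mathcal N(0,\Sigma')$ is therefore at least $(\det\Sigma/\det\Sigma')^{1/2}$ times that of $\mathcal N(0,\Sigma)$. This factor is at least
$$\big[(1+2\lambda\sqrt q)(1+\sqrt q)\big]^{-1/2}\ge1-(\lambda+\tfrac12)\sqrt q\ge1-\rho .$$
Take $\mathcal O$ to be the normalized remainder. ∎
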